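# Order-Optimal Estimation of the Coupling of a Curie-Weiss Model by Polls Stopped at a Square-Root Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many votes must be read to estimate the coupling $\beta$ of a Curie-Weiss model with a known number $N$ of voters, when $\beta$ lies in a fixed interval $[0,b]$ and voters can be polled on independent issues. We prove a lower bound for all adaptive polling schemes which is uniform in $N$ and covers the critical window. One rule attains it up to a constant factor for all such $\beta$ and $N$ at once: question voters until the margin after $k$ answers exceeds $c\sqrt k$, and average the square roots of the poll lengths. A poll of this form is optimal in this sense if and only if $1<c<c_*=1.3069\ldots$. In the worst case over $\beta$, the best poll of fixed size, which is the design of Ballesteros, Naumkin, and Toth, loses a factor of order $N^{1/4}$ in votes. The best poll whose size is random but independent of the answers loses a factor of order $\ln N$. Finally, if the same poll is run on every issue, the product of its worst-case losses in votes and in issues is at least of order $N^{1/4}$, and this order is attained.

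## 1 Introduction

The Curie-Weiss model is one of the simplest models of a ferromagnet with a phase transition. All pairs of its $N$ spins interact with the same strength, which is set by a coupling parameter $\beta$. The magnetisation is close to zero for $\beta<1$ and close to one of two opposite non-zero values for $\beta>1$ [9]. When the spins are read as yes/no votes, $\beta$ measures the cohesion of a group, and it enters the choice of weights in two-tier voting systems [15].

How many spins one has to see before their dependence becomes visible varies with $\beta$. The number is of order $N$ at high temperature [12] and of order $\sqrt N$ at criticality [11]. Jalowy, Löwe, and Terveer [13] give sharp entropy asymptotics below these scales, also as $\beta\uparrow1$. These articles concern subsets of prescribed size.

The estimation of $\beta$ from independent voting configurations was studied in [1, 2]. Ballesteros, Naumkin, and Toth [3] showed that it suffices to observe $K$ votes from each configuration. Their two estimators are consistent for $N$-dependent approximations of $\beta$ and asymptotically normal, provided $\beta$ avoids an interval around $1$. If $\beta<1$ and $K/N\to\alpha>0$, the limiting variance is $2(1-\beta)^2(1-(1-\alpha)\beta)^2/\alpha^2$. Their analysis requires the same $K$ on every issue, and it gives no lower bound.

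In this article, we ask how far the total number of votes read can be reduced. Let $\beta\in[0,b]$ with $b$ fixed, let $N$ be known, and put $\delta=\max\{|1-\beta|,N^{-1/2}\}$. Up to constant factors, the answer is as follows.

1. To reach an accuracy $\varepsilon\le\delta/(6b)$, every scheme needs $N\delta^3/\varepsilon^2$ votes if $\beta\le1$ and $\delta/\varepsilon^2$ votes if $\beta\ge1$ (Theorem 5).
2. Independent polls stopped at the boundary $c\sqrt k$ attain this bound for all these $\beta$ simultaneously if and only if $1<c<c_*$ (Theorems 8 and 11). For example, one can stop as soon as the squared margin exceeds $3k/2$.
3. In the worst case over $\beta$, the best fixed size $K$ loses a factor $N^{1/4}$, whichever estimator is used. The best random size independent of the answers loses a factor $\ln N$ (Theorem 11).
4. No poll is economical in both votes and issues. The two worst-case losses have a product of at least $N^{1/4}$, and this is sharp (Theorem 12).

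The two thresholds for $c$ have a simple explanation. Fair coin tosses stay inside the boundary for $k$ steps with probability of order $k^{-\theta}$, where $\theta$ decreases in $c$. The informative polls are those whose length is near a scale $\kappa$ that depends on the unknown $\beta$. If $\theta\ge1$, most votes are spent on much shorter polls. Beyond the scale $\kappa$, the survival probability decays like $k^{-\theta-1/2}$ when $\beta\le1$. So if $\theta\le1/2$, most votes near criticality are spent on much longer polls. For $1/2<\theta<1$, the cost concentrates at the informative scale, wherever that scale is.

Exit times from square-root boundaries are classical. The role of $c=1$ is due to Blackwell and Freedman [4], and the exponent $\theta$ to Breiman [6] and Shepp [18]. The number $c_*$ is the constant in an inequality of Davis [7] for stopped Brownian motion. The closest statistical work we know of is by Lee and Valiant [16], who estimate the proportion of one type of coin in a mixture. They distinguish adaptivity within a coin from adaptivity across coins, prove a lower bound for fully adaptive algorithms, and find a logarithmic gap to non-adaptive ones. Their logarithm comes from the rarity of one type, whereas ours comes from an unknown scale. Braess and Dette [5] showed that an unknown scale forces a non-sequential regression design to spread over many scales, and our argument for random poll sizes is of this kind. To our knowledge, sequential polls have not been analysed for the Curie-Weiss model, and it was not known that a stopping rule within each poll removes this logarithmic loss.

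Section 2 defines the model. Section 3 states the results and Section 4 proves them. The Appendix contains two auxiliary lemmas.

## 2 The Curie-Weiss Model

The groups considered in [3] do not interact and can be treated separately. We therefore work with a single group.

**Definition 1.** The *Curie-Weiss model* with $N$ voters and coupling $\beta\ge0$ is the distribution of $(X_1,\dots,X_N)\in\{-1,1\}^N$ given by
$$
\mathbb P_\beta(X_1=x_1,\dots,X_N=x_N)=Z_{\beta,N}^{-1}\exp\Big(\frac\beta{2N}\Big(\sum_{i=1}^Nx_i\Big)^2\Big).
$$
The margin of the first $k$ votes is $\Sigma_k=X_1+\dots+X_k$. Different *issues* give independent configurations with this distribution.

**Notation 2.** We fix $b\ge2$ and assume $N\ge3$ and $0\le\beta\le b$ throughout. We write $\mathbb E$ and $\mathbb V$ for expectation and variance, and often omit the index $\beta$. The relation $u\lesssim v$ means $u\le Cv$, where $C$ depends only on $b$ and, where they occur, on the constants $c$ and $a$ below. We write $u\asymp v$ if $u\lesssim v\lesssim u$.

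**Definition 3.** Let $\delta=\delta(\beta)=\max\{|1-\beta|,N^{-1/2}\}$. The scale $\kappa=\kappa(\beta)$ and the cost $\Phi=\kappa\delta^2$ are given in Table 1.

| | $\beta\le1$ | $\beta=1$ | $\beta\ge1$ |
|---|---|---|---|
| $\kappa$ | $N\delta$ | $\sqrt N$ | $1/\delta$ |
| $\Phi$ | $N\delta^3$ | $1/\sqrt N$ | $\delta$ |

*Table 1: Scale and cost in each regime.*

We have $\delta\le b$, $1/b\le\kappa\le N$, and $\kappa\delta\ge1$. If $\gamma\in[0,b]$ and $|\gamma-\beta|\le\delta/2$, then
$$
\delta/2\le\delta(\gamma)\le3\delta/2,\qquad\kappa(\gamma)\asymp\kappa. \tag{1}
$$
For the second relation, note that $\beta$ and $\gamma$ can lie on opposite sides of $1$ only if $\delta=N^{-1/2}$.

## 3 Estimators of $\beta$ Based on Sequential Polls

The votes are exchangeable, so we may assume that on each issue the voters are questioned in the order $1,2,\dots$

**Definition 4.** Let $\xi$ be an auxiliary random variable, independent of the votes, whose law does not depend on $\beta$. A *poll* is a stopping time $\tau\in\{1,\dots,N\}$ for the filtration $\mathcal F_k=\sigma(\xi,X_1,\dots,X_k)$. We write $I_\tau(\beta)$ for the Fisher information of $(\xi,X_1,\dots,X_\tau)$.

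A *scheme* has access to infinitely many issues. At each step, using $\xi$ and all previous answers, it either reads one more vote on an issue of its choice or stops and returns an estimate. We assume that it stops almost surely, and we write $B$ for the number of votes read.

The score of the first $k$ votes is the martingale
$$
M_k=\frac1{2N}\Big(\mathbb E[\Sigma_N^2\mid\mathcal F_k]-\mathbb E\Sigma_N^2\Big),
$$
and $I_\tau=\mathbb EM_\tau^2$. In particular, $I_\tau$ increases with $\tau$. Every bounded function $Z$ of the data of a poll satisfies the Cramér-Rao inequality
$$
(\partial_\beta\mathbb EZ)^2\le I_\tau\,\mathbb VZ. \tag{2}
$$

### 3.1 A Lower Bound for All Schemes

**Theorem 5.** *The following statements hold.*

1. *Every poll satisfies $I_\tau(\beta)\lesssim\mathbb E_\beta[\tau\wedge N\delta]/\Phi$.*
2. *Let $0<\varepsilon\le\delta/(6b)$ and $0<q\le1/4$. Suppose the estimate $\hat\beta$ of a scheme satisfies $\mathbb P_\gamma(|\hat\beta-\gamma|>\varepsilon)\le q$ for all $\gamma\in[0,b]$ with $|\gamma-\beta|\le3\varepsilon$. Then*
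$$
\mathbb E_\beta B\gtrsim\frac{\Phi}{\varepsilon^2}\ln\frac1q.
$$

### 3.2 The Square-Root Poll

For $0<\theta\le1$, let
$$
\varphi_\theta(x)={}_1F_1\big(-\theta;\tfrac12;\tfrac{x^2}2\big)=1-\sum_{j\ge1}\frac{\theta(1-\theta)\cdots(j-1-\theta)}{(2j)!}(2x^2)^j.
$$
This function is even and concave, solves $\varphi''-x\varphi'+2\theta\varphi=0$, and has exactly one positive zero. The zero is continuous in $\theta$ and, by Sturm's comparison theorem, strictly decreasing. It equals $1$ for $\theta=1$ and tends to infinity as $\theta\to0$.

**Definition 6.** For $c\ge1$, let $\theta(c)\in(0,1]$ be the solution of $\varphi_\theta(c)=0$. Define $c_*$ by $\theta(c_*)=1/2$.

Thus $c_*=1.3069\ldots$ is the positive solution of $x\int_0^xe^{t^2/2}\,dt=e^{x^2/2}$. The inequality $\varphi_{1/2}(x)<1-x^2/2$ for $x>0$ shows that $c_*<\sqrt2$.

**Definition 7.** For $c>0$, the *square-root poll* is
$$
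\tau_c=N\wedge\min\{k\ge1:|\Sigma_k|>c\sqrt k\}.
$$
Put $g(\beta)=\mathbb E_\beta\sqrt{\tau_c}$. Given the lengths $\tau^{(1)},\dots,\tau^{(n)}$ of this poll on $n$ issues, the estimator $\hat\beta_n$ is the point $\gamma\in[0,b]$ for which $g(\gamma)$ is closest to $\frac1n\sum_{t=1}^n\sqrt{\tau^{(t)}}$.

**Theorem 8.** *Let $1<c<c_*$ and $\theta=\theta(c)$. Then $g$ is strictly decreasing on $[0,b]$, and the following statements hold.*

1. *$\mathbb E_\beta\tau_c\asymp\kappa^{1-\theta}$.*
2. *For all $n$ and $0<\varepsilon\le\delta/2$,*
$$
\mathbb P_\beta\big(|\hat\beta_n-\beta|>\varepsilon\big)\lesssim\frac{\Phi}{\varepsilon^2\,n\,\mathbb E_\beta\tau_c}.
$$
3. *For fixed $N$ and $0<\beta<b$, $\sqrt n(\hat\beta_n-\beta)$ converges in distribution to $\mathcal N(0,v_N(\beta))$, where $v_N(\beta)\,\mathbb E_\beta\tau_c\asymp\Phi$.*

**Remark 9.** The expected number of votes read is $n\,\mathbb E_\beta\tau_c$. By (1), the median of $O(\ln(1/q))$ independent copies of $\hat\beta_n$, for a suitable $n$, attains the bound in statement 2 of Theorem 5. Hence a pilot study, or any other exchange of information between issues, can gain at most a constant factor.

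The estimator is consistent for $\beta$ itself for every $N$, and no interval around $1$ is excluded. The stopping boundary does not involve $N$. The function $g$ does, and it has to be evaluated numerically.

### 3.3 Comparison of Polls

Suppose one poll is run independently on many issues. The number of issues needed for a given asymptotic variance is proportional to $1/I_\tau$, and the number of votes to $\mathbb E\tau/I_\tau$. By Theorems 5 and 8, the least possible value of the latter is of order $\Phi$. The least value of the former is that of the census $\tau=N$.

**Definition 10.** The *losses* of a poll in votes and in issues are
$$
L_{\rm vote}(\tau)=\sup_{0\le\beta\le b}\frac{\mathbb E_\beta\tau}{\Phi(\beta)\,I_\tau(\beta)},\qquad L_{\rm issue}(\tau)=\sup_{0\le\beta\le b}\frac{I_N(\beta)}{I_\tau(\beta)}.
$$

**Theorem 11.** *The following statements hold.*

1. *For fixed $c>0$, $L_{\rm vote}(\tau_c)$ is bounded in $N$ if and only if $1<c<c_*$. It is infinite for $c<1$. Moreover,*
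$$
L_{\rm vote}(\tau_c)\gtrsim\begin{cases}\ln N&\text{if }c=1\text{ or }c=c_*,\\ N^{1/4-\theta(c)/2}&\text{if }c>c_*.\end{cases}
$$
2. *Over polls of fixed size, $\min_KL_{\rm vote}(K)\asymp N^{1/4}$.*
3. *Over polls whose size is independent of the votes, $\inf_\tau L_{\rm vote}(\tau)\asymp\ln N$.*

The square-root poll pays for its short average length by using more issues. For $1<c<c_*$, the variance $v_N(\beta)$ is of order $N^{\theta}$ at any fixed $0<\beta<1$. Some polynomial price of this kind is unavoidable.

**Theorem 12.** *Every poll satisfies*
$$
L_{\rm vote}(\tau)\,L_{\rm issue}(\tau)\gtrsim N^{1/4}.
$$
*Conversely, for every $a\in(0,1/2)$ with $a\ne1/4$ and every $N$, there is a poll with*
$$
L_{\rm issue}(\tau)\lesssim N^a,\qquad L_{\rm vote}(\tau)\lesssim N^{\max\{1/4-a,\,0\}}.
$$

**Remark 13.** Both estimators in [3] are functions of the sample mean of $\Sigma_K^2$. The proof of Lemma 19 shows that this statistic attains the order in Theorem 5 when $K\asymp\max\{\kappa,2\}$. The factor $N^{1/4}$ is thus entirely the cost of choosing $K$ without knowing $\beta$.

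We have not optimised the constants, and we make no claim about which poll is best for a given moderate $N$.

## 4 Proofs of Theorems 5, 8, 11, and 12

For a fixed $N$ and a fixed poll, all probabilities are smooth in $\beta$. We therefore prove the estimates for $\beta>0$ and extend them to $\beta=0$ by continuity.

### 4.1 Behaviour of the Mixing Field

Let $\mathbb Q_y$ be the law of independent $\pm1$ variables with mean $\tanh y$. By the Hubbard-Stratonovich transformation (see e.g. [8, 13]), $\mathbb P_\beta$ is the mixture of the laws $\mathbb Q_Y$, where $Y$ has density proportional to $e^{-Ny^2/(2\beta)}\cosh^Ny$. Given $k$ votes with sum $s$, the density of $Y$ is proportional to $e^{-U}$, where
$$
U(y)=\frac{Ny^2}{2\beta}-(N-k)\ln\cosh y-sy.
$$
We write $\langle\cdot\rangle_{k,s}$, $\mathbb V_{k,s}$, and $\mathrm{Cov}_{k,s}$ for this conditional law. The case $k=s=0$ is the unconditional law. For bounded $F$,
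$$
\partial_\beta\langle F(Y)\rangle_{k,s}=\frac N{2\beta^2}\,\mathrm{Cov}_{k,s}\big(Y^2,F(Y)\big). \tag{3}
$$
Put
$$
R=|Y|,\qquad\sigma^2=\frac\beta{N\delta},\qquad w=\frac\beta\kappa\le b^2.
$$

**Lemma 14.** *Let $|s|\le k\le N$.*

1. *If $\beta\le1$, the fourth central moment of $Y$ under $\langle\cdot\rangle_{k,s}$ is $\lesssim\sigma^4$. Moreover,*
$$
\mathbb V_{k,s}Y\lesssim\sigma^2,\qquad|\langle Y\rangle_{k,s}|\lesssim\sigma^2|s|,\qquad\mathbb V_{k,s}Y^2\lesssim\sigma^4(1+\sigma^2s^2).
$$
2. *If $\beta\ge1$ and $k\le N\delta/(2b)$, the conditional density of $R$ is unimodal with a mode $r_0\le b$, and*
$$
\langle(R-r_0)^4\rangle_{k,s}\lesssim(N\delta)^{-2},\qquad\langle(R^2-r_0^2)^4\rangle_{k,s}\lesssim N^{-2}.
$$

*Proof.* 1. We allow any real $s$. We have $U''(y)\ge N(1/\beta-1)+N\tanh^2y$. The integral of $U''$ over any interval of length $\sigma/2$ is therefore $\gtrsim1/\sigma$. Indeed, if $\delta=1-\beta$, the first term equals $\sigma^{-2}$. Otherwise $\sigma\asymp N^{-1/4}$, and the second term contributes $\gtrsim N\sigma^3$.

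Let $y_0$ minimise $U$, and let $\bar y=(y+y_0)/2$. If $|y-y_0|\ge\sigma$, convexity gives
$$
U(y)-U(\bar y)\ge|U'(\bar y)|\,\frac{|y-y_0|}2\gtrsim\frac{|y-y_0|}\sigma.
$$
Lemma 20 yields the bounds on the central moments. The bound on the mean follows from $\langle Y\rangle_{k,0}=0$ and $\partial_s\langle Y\rangle_{k,s}=\mathbb V_{k,s}Y$. Expanding $Y^2$ around the mean gives the last bound.

2. The density of $R$ is proportional to $e^{-V}$, where $V'(r)=r\psi(r)$ and
$$
\psi(r)=\frac N\beta-(N-k)\frac{\tanh r}r-s\,\frac{\tanh(sr)}r.
$$
The function $\psi$ is strictly increasing and $\psi(b)\ge0$. Let $r_0$ be its zero, or $r_0=0$ if $\psi(0)\ge0$. Then $r_0\le b$ is the mode. Since $k\le N/2$ and $-(\tanh r/r)'\asymp r$ on $(0,b+1]$, we have
$$
|\psi(r)|\gtrsim N\min\{|r^2-r_0^2|,1\},\qquad r\ge0.
$$
Let $\bar r=(r+r_0)/2$ and $D=|r^2-r_0^2|$. Both $|r^2-\bar r^2|$ and $|\bar r^2-r_0^2|$ are at least $D/4$. Hence
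$$
V(r)-V(\bar r)\ge\tfrac12|\psi(\bar r)|\,|r^2-\bar r^2|\gtrsim ND\min\{D,1\}.
$$
Put $\sigma_0=N^{-1/2}/\max\{r_0,N^{-1/4}\}$. If $t=|r-r_0|\ge\sigma_0$, then $D\ge t\max\{t,r_0\}$, and so $\sqrt ND\ge t/\sigma_0\ge1$. Thus $V(r)-V(\bar r)\gtrsim t/\sigma_0$.

By Lemma 20, $\langle(R-r_0)^8\rangle_{k,s}\lesssim\sigma_0^8$. As $r_0\sigma_0$ and $\sigma_0^2$ are at most $N^{-1/2}$, this gives the second bound.

Finally, $\psi(r_0)\ge0$ and $\tanh r/r\ge1-r^2/3$ imply
$$
\frac{r_0^2}3\ge\frac{\beta-1}b-\frac kN\ge\frac{\beta-1}b-\frac\delta{2b}.
$$
So $\max\{r_0^2,N^{-1/2}\}\gtrsim\delta$ and $\sigma_0^2\lesssim1/(N\delta)$, which gives the first bound. ∎

From now on, $r_0$ denotes the mode of the unconditional density $f$ of $R$. It is $0$ for $\beta\le1$. For $\beta>1$, it solves $\tanh r_0=r_0/\beta$, so that $r_0^2\asymp\beta-1$.

**Lemma 15.** *The following statements hold.*

1. *$r_0+\sigma\asymp\sqrt w$, $\ \mathbb E(R-r_0)^4\lesssim\sigma^4$, $\ \mathbb ER^2\lesssim w$, and $\mathbb VR^2\lesssim\sigma^2w$.*
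2. *$f\asymp1/\sigma$ on $[r_0,r_0+\sigma]$, and $\mathbb P(R\le r)\lesssim r/\sqrt w$ for all $r>0$.*
3. *There is a constant $A=A(b)$ with the following property. If $F$ is bounded and non-decreasing on $[0,\infty)$, and $F'(r)\ge\lambda r$ whenever $r^2\le Aw$, then*
$$
\partial_\beta\mathbb EF(R)\gtrsim\frac\lambda{\kappa\delta}.
$$

*Proof.* 1. For $\beta\le1$, we have $w=\sigma^2$. For $\beta\ge1$, we have $\sigma^2\le\beta\delta=w$, with equality if $\delta=N^{-1/2}$. This gives the first claim. The others follow from it and Lemma 14.

2. On $[r_0,r_0+\sigma]$,
$$
-(\ln f)''(r)=N(1/\beta-1)+N\tanh^2r\le\sigma^{-2}+Nr^2\lesssim\sigma^{-2},
$$
because $Nw\sigma^2=\beta^2/(\kappa\delta)\lesssim1$. Since $f'(r_0)=0$, we get $f\asymp f(r_0)$ on this interval, and hence $f(r_0)\lesssim1/\sigma$. The moment bound in statement 1 forces $f(r_0)\gtrsim1/\sigma$.

It follows that $\mathbb P(R\le r)\lesssim r/\sigma$. If $r_0>0$, we also have $\mathbb P(R\le r)\le r/r_0$, since $f$ increases on $[0,r_0]$. Together these give the last claim.

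3. Let $R'$ be an independent copy of $R$. By statements 1 and 2, there is a constant $A_0$ such that, with probability at least $1/2$,
$$
|R-r_0|\le A_0\sigma,\qquad|R'-r_0|\le A_0\sigma,\qquad|R-R'|\ge\sigma/A_0.
$$
On this event, $R^2$ and $R'^2$ are at most $Aw$ for a constant $A$, and $R+R'\ge\max\{\sigma/A_0,\,r_0-A_0\sigma\}\gtrsim\sqrt w$. By (3),
$$
\partial_\beta\mathbb EF(R)=\frac N{4\beta^2}\,\mathbb E\big[(R^2-R'^2)(F(R)-F(R'))\big]\gtrsim\frac N{\beta^2}\,\lambda\sigma^2w=\frac\lambda{\kappa\delta}.\qquad∎
$$

Since $w\le b^2$, statement 3 applies to $F=\tanh^2$ with $\lambda\asymp1$:
$$
\partial_\beta\mathbb E\tanh^2R\gtrsim\frac1{\kappa\delta}. \tag{4}
$$

### 4.2 Proof of Theorem 5

Given $k$ votes with sum $s$, the next vote has mean $d_{k,s}=\langle\tanh Y\rangle_{k,s}$. We have $|d_{k,s}|\le\tanh b$, since this bound holds even when all other votes are given. Let $e_{k,s}$ be the relative entropy of the conditional law of the next vote under $\beta$ with respect to that under $\beta'$. Then
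$$
e_{k,s}\lesssim\big(d_{k,s}(\beta)-d_{k,s}(\beta')\big)^2.
$$
By the chain rule, the relative entropy of the data of a poll is
$$
H_\tau=\mathbb E_\beta\sum_{k<\tau}e_{k,\Sigma_k}.
$$

**Proposition 16.** *Let $\beta,\beta'$ both lie in $[0,1]$ or both in $[1,b]$, and let $h=|\beta-\beta'|\le\delta/2$. Every stopping time $0\le\tau\le N$ satisfies*
$$
H_\tau\lesssim h^2\,\mathbb E_\beta[\tau\wedge N\delta]/\Phi.
$$

*Proof.* Below, $\gamma$ ranges between $\beta$ and $\beta'$, and we use (1) throughout.

The conditional mean of $\tanh Y$ given $R$ is $u(R)$, where $u(r)=\tanh r\tanh(sr)$. As $|u'(r)|\le\min\{2|s|r,2\}$, formula (3) gives, at the parameter $\gamma$,
$$
|\partial_\gamma d_{k,s}|\le\frac N{2\gamma^2}\min\Big\{|s|\,\mathbb V_{k,s}R^2,\ 2\big(\mathbb V_{k,s}R^2\;\mathbb V_{k,s}R\big)^{1/2}\Big\}. \tag{5}
$$

Fix an integer $K\le N$. The terms of $H_\tau$ with $k\ge K$ occur only on $\{\tau>K\}$. Given $\mathcal F_K$, their expected sum is at most the relative entropy of all remaining votes. By data processing, this is at most the relative entropy between the two conditional laws of $Y$. These laws belong to an exponential family with statistic $Y^2$ and natural parameter $-N/(2\gamma)$. Therefore
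$$
H_\tau\le\mathbb E_\beta\sum_{k<\tau\wedge K}e_{k,\Sigma_k}+\frac{N^2h^2}{8\beta^2\beta'^2}\,\mathbb E_\beta\Big[\sup_\gamma\mathbb V_{K,\Sigma_K}Y^2\,;\ \tau>K\Big]. \tag{6}
$$

*Low temperature.* Take $K=\lfloor N\delta/(4b)\rfloor$. Lemma 14 applies for all $k\le K$ and all $\gamma$. It gives $\mathbb V_{k,s}R\lesssim1/(N\delta)$ and $\mathbb V_{k,s}R^2\lesssim1/N$. By (5), $e_{k,s}\lesssim h^2/\delta$. Hence
$$
H_\tau\lesssim h^2\Big(\frac{\mathbb E[\tau\wedge K]}\delta+N\,\mathbb P(\tau>K)\Big).
$$
The claim follows from $\mathbb P(\tau>K)\le\mathbb E[\tau\wedge(K+1)]/(K+1)$ and $K+1\asymp N\delta$.

*High temperature.* We have $\mathbb V_{k,s}R\le\mathbb V_{k,s}Y$. Apply Lemma 14 to the first entry of the minimum in (5) if $\sigma(\gamma)|s|\le1$, and to the second otherwise. In both cases, the minimum is $\lesssim\sigma(\gamma)^4|s|$. Also $|d_{k,s}|\le\langle R\tanh(|s|R)\rangle_{k,s}=|\langle Y\rangle_{k,s}|$. Thus
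$$
e_{k,s}\lesssim\frac{h^2s^2}{N^2\delta^4},\qquad|d_{k,s}|\lesssim\frac{|s|}{N\delta}. \tag{7}
$$

Take $K=\min\{N,\lceil4N\delta\rceil\}$, so that $K\asymp N\delta$. Put $\Sigma^*=\max_{k\le\tau\wedge K}|\Sigma_k|$. The martingale $W_k=\Sigma_k-\sum_{j<k}d_{j,\Sigma_j}$ has increments of conditional variance at most $1$. By (7) and the discrete Gronwall inequality, $\Sigma^*\lesssim\max_{k\le\tau\wedge K}|W_k|$. Doob's inequality now gives
$$
\mathbb E(\Sigma^*)^2\lesssim\mathbb E[\tau\wedge K].
$$
The first term in (6) is therefore
$$
\lesssim\frac{h^2K\,\mathbb E(\Sigma^*)^2}{N^2\delta^4}\lesssim\frac{h^2\,\mathbb E[\tau\wedge K]}{N\delta^3}.
$$
The second term vanishes if $K=N$. Otherwise $\delta<1/4$, so that $\beta,\beta'>1/2$. By Lemma 14, the second term is then
$$
\lesssim\frac{h^2}{\delta^2}\Big(\mathbb P(\tau>K)+\frac{\mathbb E(\Sigma^*)^2}{N\delta}\Big)\lesssim\frac{h^2\,\mathbb E[\tau\wedge K]}{N\delta^3}.\qquad∎
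$$

*Proof of Theorem 5.* Statement 1 follows from Proposition 16 and $I_\tau=\lim_{h\to0}2H_\tau/h^2$.

For statement 2, we use the usual change of measure for adaptive sampling (cf. [14, 16]). Since $3\varepsilon\le\min\{1/2,\delta/2\}$, we can choose $\beta'$ as in Proposition 16 with $h=3\varepsilon$. Let $\tau_t$ be the number of votes read on issue $t$. By the chain rule, the relative entropy of the whole transcript is
$$
\sum_t\mathbb E_\beta\sum_{k<\tau_t}e_{k,\Sigma_k^{(t)}}.
$$
Given $\xi$ and the configurations on all other issues, $\tau_t$ is a stopping time for the votes on issue $t$. Proposition 16 thus bounds the sum by a constant times $\varepsilon^2\,\mathbb E_\beta B/\Phi$.

The event $\{|\hat\beta-\beta|\le\varepsilon\}$ has probability at least $1-q$ under $\beta$ and at most $q$ under $\beta'$. So the relative entropy is at least $(1-2q)\ln((1-q)/q)\gtrsim\ln(1/q)$. ∎

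### 4.3 Proof of Theorem 8

For later use, we allow the stopping to be delayed. For $c\ge1$ and an integer $\ell\ge1$, put $\theta=\theta(c)$ and
$$
T=T_{c,\ell}=\min\{k\ge\ell:|\Sigma_k|>c\sqrt k\},\qquad p_k(\beta)=\mathbb P_\beta(T>k),\quad k<N.
$$
Lemma 21 in the Appendix states that $\mathbb Q_0(T>k)\asymp(\ell/k)^\theta$ for $k\ge\ell$. We transfer this to $\mathbb P_\beta$ with the density of the first $k$ votes with respect to $\mathbb Q_0$. This density is $\Lambda_k(\Sigma_k)$, where
$$
\Lambda_k(s)=\mathbb E\big[\cosh(sR)\cosh^{-k}R\big].
$$

**Lemma 17.** *Let $1\le k\le N$ and $m_k=\min\{1,\sqrt{\kappa/k}\}$. If $|s|\le c\sqrt k$, then $\Lambda_k(s)\lesssim m_k$. If $k\le\kappa$ or $\beta\le1$, then $\Lambda_k(s)\gtrsim m_k$ for all $s$. Consequently, for $\ell\le k<N$,*
$$
p_k\lesssim(\ell/k)^\theta m_k, \tag{8}
$$
*and the reverse inequality holds if $k\le\kappa$ or $\beta\le1$.*

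*Proof.* If $k\le36c^2$, the upper bound follows from $\Lambda_k\le2^k$. Otherwise, we use $\ln\cosh r\ge\min\{r^2,r\}/3$. The integrand is at most $e^{c\sqrt kR-kR^2/3}\lesssim e^{-kR^2/6}$ for $R\le1$, and at most $e^{-k/6}$ for $R\ge1$. Statement 2 of Lemma 15 then gives
$$
\Lambda_k(s)\lesssim\min\{1,(kw)^{-1/2}\}.
$$
For $\beta\ge1/3$, we have $w\asymp1/\kappa$. For $\beta<1/3$, we have $\kappa\asymp N$ and so $m_k\asymp1$. This proves the upper bound.

For the lower bound, note that $\Lambda_k(s)\ge\mathbb Ee^{-kR^2/2}$. If $k\le\kappa$, apply Jensen's inequality and $\mathbb ER^2\lesssim1/\kappa$. If $\beta\le1$, use $f\asymp1/\sigma$ on $[0,\sigma]$ and $\sigma^2\le1/\kappa$. ∎

**Lemma 18.** *Let $c>1$. Each $p_k$ is non-increasing in $\beta$. There are constants $A_1\ge2$ and $0<\eta<1/2$, depending only on $b$ and $c$, such that*
$$
-p_k'(\beta)\gtrsim\frac k{\kappa\delta}\Big(\frac\ell k\Big)^\theta\qquad\text{whenever }A_1\ell\le k\le\eta\kappa.
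$$

*Proof.* Let $F(r)=\mathbb Q_r(T\le k)$, so that $1-p_k=\mathbb EF(R)$.

We first show that $F$ is non-decreasing; see [17] for this fact with flat boundaries. Under $\mathbb Q_r$, the path $(|\Sigma_j|)_{j\le k}$ has density $\cosh(r\Sigma_k)\cosh^{-k}r$ with respect to its law under $\mathbb Q_0$. It is therefore a Markov chain, which moves up from a state $s\ge1$ with probability $(1+\tanh r\tanh(rs))/2$. This probability increases with $r\ge0$. Two such chains have the same parity, so they stay ordered when driven by the same uniform variables. Hence $F$ is non-decreasing, and (3) gives $p_k'\le0$.

Next, $F(r)=\mathbb E_{\mathbb Q_0}[G_r;T\le k]$ with $G_r=\cosh(r\Sigma_T)\cosh^{-T}r$. On $\{T\le k\}$, we have $|\Sigma_T|>c\sqrt T$. If $kr^2$ is below a constant depending only on $c$, it follows that
$$
\partial_r\ln G_r\ge c\sqrt T\tanh(cr\sqrt T)-Tr\ge\frac{c^2-1}2\,Tr.
$$
In particular, $G_r\ge1$ in this range. Since $w\le b/\kappa$, we can choose $\eta$ so that the range includes all $r^2\le Aw$ when $k\le\eta\kappa$.

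By Lemma 21, for a large constant $A_1$ and all $k\ge A_1\ell$, we have $\mathbb Q_0(k/A_1<T\le k)\gtrsim(\ell/k)^\theta$. So $F'(r)\gtrsim rk(\ell/k)^\theta$ for $r^2\le Aw$. Statement 3 of Lemma 15 completes the proof. ∎

*Proof of Theorem 8.* Here $\ell=1$ and $1/2<\theta<1$. By Lemma 17,
$$
\mathbb E\tau_c=1+\sum_{k=1}^{N-1}p_k\lesssim1+\sum_{k\le\kappa}k^{-\theta}+\sqrt\kappa\sum_{k>\kappa}k^{-\theta-1/2}\lesssim\kappa^{1-\theta}.
$$
The terms with $k\le\kappa$ give the matching lower bound. This proves statement 1.

We claim that
$$
-g'(\beta)\gtrsim\frac{\kappa^{1/2-\theta}}\delta\asymp\frac{\mathbb E\tau_c}{\sqrt\Phi}. \tag{9}
$$
We have $g=\sum_{k=0}^{N-1}(\sqrt{k+1}-\sqrt k)\,p_k$, and every term is non-increasing in $\beta$. If $\eta\kappa\ge2A_1$, summing Lemma 18 over $\eta\kappa/2\le k\le\eta\kappa$ gives (9). Otherwise $\kappa\asymp1$. As $1<c<\sqrt2$, the poll stops at time $2$ exactly when the first two votes agree. So $p_2=(1-\mathbb E\tanh^2R)/2$, and (9) follows from (4). In particular, $g$ is strictly decreasing.

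Let $\bar Z$ be the mean of the $\sqrt{\tau^{(t)}}$. By Definition 7, $|g(\hat\beta_n)-g(\beta)|\le|\bar Z-g(\beta)|$. By (1) and (9), the event $|\hat\beta_n-\beta|>\varepsilon$ therefore implies
$$
|\bar Z-g(\beta)|\gtrsim\varepsilon\,\mathbb E\tau_c/\sqrt\Phi.
$$
Since $\mathbb V\sqrt{\tau_c}\le\mathbb E\tau_c$, Chebyshev's inequality gives statement 2.

The central limit theorem and the delta method give the convergence in statement 3, with $v_N=\mathbb V\sqrt{\tau_c}/g'(\beta)^2$. By Theorem 5, (2), and (9),
$$
\Phi\lesssim\frac{\mathbb E\tau_c}{I_{\tau_c}}\le\frac{\mathbb V\sqrt{\tau_c}}{g'(\beta)^2}\,\mathbb E\tau_c\lesssim\Phi. \tag{10}
$$
∎

### 4.4 Proof of Theorem 11

Let $J_k(\beta)=\Phi I_k(\beta)/k$ be the efficiency of the poll of fixed size $k$.

**Lemma 19.** *For $2\le k\le N$,*
$$
J_k\gtrsim\Big(\frac\kappa k+1+\frac k{N\delta}\Big)^{-1}.
$$
*If $\beta\le1$, then $J_k\lesssim\min\{k/\kappa,\kappa/k\}$ for $1\le k\le N$.*

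*Proof.* We have $\mathbb E\Sigma_k^2=k+k(k-1)\mathbb E\tanh^2R$. By (4), $\partial_\beta\mathbb E\Sigma_k^2\gtrsim k^2/(\kappa\delta)$. Conditioning on $Y$ and using Lemma 15, we obtain
$$
\mathbb V\Sigma_k^2\lesssim k^2+k^3\,\mathbb ER^2+k^4\,\mathbb VR^2\lesssim k^2+\frac{k^3}\kappa+\frac{k^4}{N\delta\kappa}.
$$
The lower bound now follows from (2).

Let $\beta\le1$, so that $\kappa=N\delta$. Theorem 5 gives $J_k\lesssim\min\{1,\kappa/k\}$. For $j\le\kappa$, we have $\mathbb E\Sigma_j^2\le j+j^2\mathbb ER^2\lesssim j$. So (7) gives $I_k\lesssim k^2/(N^2\delta^4)$ for $k\le\kappa$, which means $J_k\lesssim k/\kappa$. ∎

*Proof of Theorem 11.* 1. For $1<c<c_*$, the loss is bounded by (10). For $c<1$, the poll reads a single vote, which carries no information.

Let $c=1$, so that $\theta=1$. At $\beta=0$, we have $\Phi=N$ and $M_k=(\Sigma_k^2-k)/(2N)$. Hence, for every poll,
$$
I_\tau(0)=\frac1{N^2}\,\mathbb E_0\sum_{k<\tau}\Sigma_k^2. \tag{11}
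$$
By Lemma 21, $I_{\tau_1}(0)\le N^{-2}\sum_{k<N}k\,\mathbb Q_0(T>k)\lesssim1/N$, whereas $\mathbb E_0\tau_1\gtrsim\ln N$. So $L_{\rm vote}(\tau_1)\gtrsim\ln N$.

Let $c\ge c_*$, so that $\theta\le1/2$. At $\beta=1$, we have $\kappa=N\delta=\sqrt N$. Theorem 5 and Lemma 17 give
$$
L_{\rm vote}(\tau_c)\gtrsim\frac{\mathbb E_1\tau_c}{\mathbb E_1[\tau_c\wedge\sqrt N]}\gtrsim\frac{N^{1/4}}{N^{(1-\theta)/2}}\sum_{\sqrt N\le k<N}k^{-\theta-1/2}.
$$
The right-hand side is of order $\ln N$ for $\theta=1/2$ and of order $N^{1/4-\theta/2}$ for $\theta<1/2$.

2. By Lemma 19, $J_K(0)\lesssim K/N$ and $J_K(1)\lesssim\sqrt N/K$. So one of them is $\lesssim N^{-1/4}$. Conversely, $\kappa\le N$ and $N\delta\ge\sqrt N$, so $K=\lceil N^{3/4}\rceil$ has $J_K\gtrsim N^{-1/4}$ for all $\beta$.

3. If $\tau$ is independent of the votes, then
$$
\frac{\Phi I_\tau}{\mathbb E\tau}=\sum_k\omega_kJ_k,\qquad\omega_k=\frac{k\,\mathbb P(\tau=k)}{\mathbb E\tau}.
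$$
Here $\omega$ does not depend on $\beta$, and it can be any probability vector. For each integer $0\le j\le\frac12\log_2N$, choose $\beta_j\in[0,1]$ with $\kappa(\beta_j)=2^j\sqrt N$. Lemma 19 gives $\sum_jJ_k(\beta_j)\lesssim1$ for every $k$. Hence $\sum_k\omega_kJ_k(\beta_j)\lesssim1/\ln N$ for some $j$.

Conversely, let $\omega$ be uniform on the sizes $\lceil2^j\sqrt N\rceil$. For every $\beta$, one of these sizes has $J_k\gtrsim1$. For $\beta\le1$, it is the size closest to $\kappa$. For $\beta\ge1$, it is the smallest size, because $\kappa\le\sqrt N\le N\delta$. ∎

### 4.5 Proof of Theorem 12

*Lower bound.* By (11), $I_N(0)=(N-1)/(2N)\ge1/3$. By Theorem 5, $I_\tau(0)\lesssim\mathbb E_0\tau/N$. Therefore $\mathbb E_0\tau\gtrsim N/L_{\rm issue}(\tau)$.

At $\beta=1$, Lemma 17 gives $\Lambda_N\gtrsim N^{-1/4}$, and so $\mathbb E_1\tau\gtrsim N^{-1/4}\,\mathbb E_0\tau$. Theorem 5 gives $\Phi(1)I_\tau(1)\lesssim\sqrt N$. Thus
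$$
L_{\rm vote}(\tau)\gtrsim\frac{\mathbb E_1\tau}{\sqrt N}\gtrsim\frac{N^{1/4}}{L_{\rm issue}(\tau)}.
$$

*Construction.* For bounded $N$, the census will do, by Lemma 19. So let $N$ be large. Choose $c>1$ with $\theta(c)=2a$, and put $L=N^{\max\{1/4-a,0\}}$. With
$$
\ell=\Big\lfloor\frac{\eta\sqrt N}{2A_1}\Big\rfloor,\qquad K=\lceil\sqrt N\rceil,
$$
define two polls
$$
\tau'=N\wedge T_{c,\ell},\qquad\tau''=N\wedge(K+\Sigma_K^2).
$$
Let $\tau$ be one of them, chosen by a fair coin. Then $I_\tau$ and $\mathbb E\tau$ are the averages of the corresponding quantities for $\tau'$ and $\tau''$. By Lemma 15,
$$
\mathbb E\tau''\le2K+K^2\,\mathbb ER^2\lesssim\sqrt N+N/\kappa. \tag{12}
$$

*High temperature.* Let $\beta\le1$, so that $\sqrt N\le\kappa\le N$. Apply (2) to the indicator of $\{\tau'>k\}$ with $k=\lfloor\eta\kappa\rfloor$. By Lemma 18 and (8),
$$
I_{\tau'}\ge\frac{p_k'(\beta)^2}{p_k(\beta)}\gtrsim\frac1{\delta^2}\Big(\frac\ell\kappa\Big)^\theta.
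$$
Since $\theta\ne1/2$, summing (8) and adding (12) gives
$$
\mathbb E\tau\lesssim\ell^\theta\kappa^{1-\theta}(N/\kappa)^{\max\{1/2-\theta,0\}}\le\ell^\theta\kappa^{1-\theta}L. \tag{13}
$$
Hence $\mathbb E\tau/(\Phi I_\tau)\lesssim L$. Theorem 5 gives $I_N\lesssim\delta^{-2}$, so $I_N/I_\tau\lesssim(\kappa/\ell)^\theta\lesssim N^a$.

*Low temperature.* Let $\beta\ge1$. By Lemma 18 and (13), $\mathbb E_\beta\tau'\le\mathbb E_1\tau'\lesssim\sqrt NL$. With (12), this gives $\mathbb E\tau\lesssim N\delta L$. Theorem 5 gives $I_N\lesssim N$. As $\Phi=\delta$, both claims follow once we show that $I_{\tau''}\gtrsim N$.

Let $A_2$ be a large constant. If $\sqrt N\delta\le A_2$, then Lemma 19 gives $I_{\tau''}\ge I_K\gtrsim K/\delta\ge N/A_2$.

Otherwise $\delta=\beta-1\asymp r_0^2$. We can then fix a small constant $\epsilon=\epsilon(b)$ such that, for large $A_2$, the integer $m=\lceil\epsilon N\delta\rceil$ satisfies $2\le m\le N$ and $\sqrt m\le\frac12K\tanh r_0$. By Lemma 19, $I_m\gtrsim N$. Conditioning on $Y$ gives
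$$
\mathbb E\big(|\Sigma_K|-K\tanh r_0\big)^2\le2K+2K^2\,\mathbb E(R-r_0)^2\lesssim\sqrt N.
$$
By Chebyshev's inequality,
$$
\mathbb P(\tau''<m)\le\mathbb P(|\Sigma_K|<\sqrt m)\lesssim\frac{\sqrt N}{N\delta}\le\frac1{A_2}.
$$
By (3), the score equals $M_m=\frac N{2\beta^2}(\mathbb E[R^2\mid\mathcal F_m]-\mathbb ER^2)$. Lemma 14 and Jensen's inequality therefore give $\mathbb EM_m^4\lesssim N^2$. The constants in these three estimates do not depend on $A_2$. For $A_2$ large enough, we conclude that
$$
I_{\tau''}\ge\mathbb E[M_m^2;\tau''\ge m]\ge I_m-\big(\mathbb EM_m^4\;\mathbb P(\tau''<m)\big)^{1/2}\gtrsim N.\qquad∎
$$

## Appendix

**Lemma 20.** *Let $Z$ have a unimodal density $f\propto e^{-U}$ on $\mathbb R$ or $[0,\infty)$, with mode $z_0$. Let $\lambda,\sigma>0$, and suppose that*
$$
U(z)-U\Big(\frac{z+z_0}2\Big)\ge\lambda\,\frac{|z-z_0|}\sigma\qquad\text{whenever }|z-z_0|\ge\sigma.
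$$
*Then $\mathbb E|Z-z_0|^p\le C(\lambda,p)\,\sigma^p$ for all $p>0$.*

*Proof.* Unimodality gives $f((z+z_0)/2)\le2/|z-z_0|$. So $f(z)\le(2/\sigma)e^{-\lambda|z-z_0|/\sigma}$ whenever $|z-z_0|\ge\sigma$, and we integrate this bound. ∎

The exponent in the next lemma is due to Breiman [6]. We include a proof because we need uniformity in $\ell$. It uses the standard device of correcting a Brownian harmonic function by a term of lower order; see [10] for harmonic function methods of this kind.

**Lemma 21.** *Let $c\ge1$, $\theta=\theta(c)$, and $T=T_{c,\ell}$. For all integers $k\ge\ell\ge1$,*
$$
\mathbb Q_0(T>k)\asymp(\ell/k)^\theta,
$$
*with constants depending only on $c$.*

*Proof.* All expectations are under $\mathbb Q_0$. Fix $\max\{\theta-1/2,0\}<p<\vartheta<\theta$, and put
$$
h(k,s)=k^\theta\varphi_\theta(s/\sqrt k),\qquad\tilde h(k,s)=k^p\varphi_\vartheta(s/\sqrt k).
$$
We have $\varphi_\theta(x)\asymp c^2-x^2$ on $[-c,c]$, and $\varphi_\vartheta$ is positive on a neighbourhood of this interval. The differential equation for $\varphi$ gives
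$$
(\partial_k+\tfrac12\partial_s^2)h=0,\qquad(\partial_k+\tfrac12\partial_s^2)\tilde h=-(\vartheta-p)\,\tilde h/k.
$$
For $|s|\le c\sqrt k$, Taylor's theorem shows that the expected one-step increments of $h$ and $\tilde h$ along the walk differ from these expressions by $O(k^{\theta-2})=o(k^{p-1})$. For $c\sqrt k<|s|\le c\sqrt k+1$, we have $|h|=O(k^{\theta-1/2})=o(k^p)$.

Hence there is $k_0\ge4$ such that, from time $\ell'=\max\{\ell,k_0\}$ on and on the event $\{T>\ell'\}$, the following hold for the walk stopped at $T$:

- $h+\tilde h$ is a non-negative supermartingale;
- $h-\tilde h$ is a submartingale which is non-positive at time $T$.

We may also assume that $h-\tilde h\gtrsim k^\theta$ for $k\ge k_0$ and $|s|\le\sqrt k/2$.

*Lower bound.* The event $G=\{T>\ell',\ |\Sigma_{\ell'}|\le\sqrt{\ell'}/2\}$ has probability $\gtrsim1$. For $\ell\ge k_0$, this follows from the central limit theorem. For $\ell<k_0$, the event contains the alternating path of length $k_0$. So, for $k\ge\ell'$,
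$$
\ell^\theta\lesssim\mathbb E\big[(h-\tilde h)(k\wedge T,\Sigma_{k\wedge T});G\big]\le k^\theta\,\mathbb Q_0(T>k).
$$

*Upper bound.* The supermartingale gives
$$
\mathbb E[h(k,\Sigma_k);T>k]\lesssim\ell^\theta,\qquad k\ge\ell'. \tag{14}
$$
Put $D_j=c^2j-\Sigma_j^2$ and $F_j=D_j(D_j+j)$. Let $j\ge\ell$. On $\{T>j\}$, we have $D_j\ge0$, and $D_{j+1}$ has conditional mean $D_j+c^2-1\ge D_j$ and conditional variance $4\Sigma_j^2$. Thus
$$
\mathbb E[F_{j+1}-F_j\mid\mathcal F_j]\ge4\Sigma_j^2+D_j\ge j.
$$
If $T>\ell$, then $\Sigma_T^2\le(c\sqrt{T-1}+1)^2\le(c^2+1)T$. So $-T\le D_T<0$, and $F_T\le0$. For $k\ge\ell'$, it follows that
$$
k^2\,\mathbb Q_0(T>2k)\le\sum_{j=k}^{2k-1}j\,\mathbb Q_0(T>j)\le\mathbb E[F_{2k};T>2k].
$$
On $\{T>2k\}$, we have $F_{2k}\lesssim k^{2-\theta}h(2k,\Sigma_{2k})$. By (14), $\mathbb Q_0(T>2k)\lesssim(\ell/k)^\theta$.

In both bounds, the remaining values of $k$ follow by monotonicity. ∎
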